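# The Complexity of Calibrating the Bounded Laplace Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

The bounded Laplace mechanism redraws Laplace noise until the output lies in a prescribed domain. Twice the usual noise scale always gives differential privacy, but this can be wasteful, and on an interval a better scale is found by bisection. We determine how well the best scale can be approximated when the domain is an $n$-dimensional polytope given by linear inequalities, for $\ell_1$ sensitivity and fixed privacy parameters.

For $\epsilon$-differential privacy, approximation within any constant factor below $2$ is NP-hard, which matches the guarantee of doubling. For $(\epsilon,\delta)$-differential privacy with $\epsilon>0$ and $0<\delta\le 1/4$, approximation within $n^{1/2-\eta}$ is NP-hard for every $\eta\in(0,1/2)$. In this second setting we also give a randomised polynomial-time method with the matching factor $n^{1/2+o(1)}$.

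## 1 Introduction

Published statistics often have to obey public constraints. A simple way to enforce them is to add Laplace noise and try again whenever a constraint fails. Holohan, Antonatos, Braghin and Mac Aonghusa [14] showed that this *bounded Laplace mechanism* usually needs more noise than the ordinary one, because the probability of acceptance depends on the data.

For a query of sensitivity $1$, raising the scale from $1/\epsilon$ to $2/\epsilon$ is always safe. The authors of [14] showed that this doubling is excessive on an interval, and they replaced it with a fast calculation. It is natural to seek such a calculation for several statistics at once, where linear constraints make the domain a polyhedron. The possible saving depends strongly on the domain.

**Example 1.1.** Suppose that $n$ released values must be non-negative. Under noise of scale $b$, the acceptance probabilities at the true answers $(1/n,\dots,1/n)$ and $0$ have ratio $(2-e^{-1/(nb)})^n\to e^{1/b}$. The privacy loss tends to $2/b$, so almost all of the doubling is needed.

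**Example 1.2.** Suppose instead that only the sum of the values is constrained, to a long interval. The acceptance probability is then at least $1/3$, and the summed noise has density at most $1/(b\sqrt{2n})$. The privacy loss is therefore at most $(1+3/\sqrt{2n})/b$, so almost none of the doubling is needed.

We prove that telling these two behaviours apart is NP-hard, even for bounded, full-dimensional polytopes. Allowing $\delta>0$ makes the best scale much harder to approximate. The table gives the approximation factors for fixed $\epsilon>0$, fixed $\delta$ and any fixed $\eta\in(0,1/2)$.

| | NP-hard | Achievable in polynomial time |
|---|---|---|
| $\delta=0$ | $2-\eta$ (Theorem 3.8) | $2$ (doubling) |
| $0<\delta\le1/4$ | $n^{1/2-\eta}$ (Theorem 3.9) | $n^{1/2+o(1)}$, randomised (Corollary 4.4) |

Longer arguments are outlined in the text and carried out in the Appendix.

## 2 Preliminaries

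We write $\|\cdot\|$ for the $\ell_1$ norm, $|\cdot|$ for the Euclidean norm and $\mathrm{TV}$ for total variation distance. Rational parameters $\epsilon>0$ and $0\le\delta\le1/4$ are fixed throughout. The letters $c$ and $K$ denote positive constants that depend at most on $\epsilon$ and $\delta$, and may change from line to line.

Queries take values in a convex body $D\subset\mathbb R^n$, meaning a compact convex set with non-empty interior. We choose units in which the $\ell_1$ sensitivity is $1$. As in [14], the diameter of $D$ is assumed to be at least the sensitivity. In computational statements, $D$ is a polytope given by a list of rational linear inequalities.

**Definition 2.1 (Bounded Laplace Mechanism).** For $b>0$, the output $W_q$ has density $e^{-\|x-q\|/b}/C_q$ on $D$, where $C_q=\int_De^{-\|x-q\|/b}dx$. The scale $b$ is *valid* if
$$\mathbb P(W_q\in A)\le e^\epsilon\,\mathbb P(W_{q'}\in A)+\delta\tag{1}$$
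for all measurable $A$ and all $q,q'\in D$ with $\|q-q'\|\le1$. The infimum of the valid scales is $b^*=b^*(D)$.

This is the privacy requirement of [14], extended to vectors. Two distributions that satisfy (1) in both orders are called $(\epsilon,\delta)$-*close*. An $\alpha$-*approximation* is a number in $[b^*,\alpha b^*]$. We never assume that the valid scales form an interval.

We use the Brunn–Minkowski inequality and the following known facts.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa; see [4]). In particular, $\log C_q$ is concave in $q$.
- **(F2)** A log-concave real random variable with standard deviation $\sigma$ has density at most $1/\sigma$. It lies on each side of its mean with probability at least $1/e$ [19].
- **(F3)** A log-concave random vector $Y$ satisfies $\mathbb E\exp\big(\|Y\|/(K\,\mathbb E\|Y\|)\big)\le2$ for an absolute constant $K$ (Borell; see [4]).
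- **(F4)** Let $n\ge2$. Let $Y\in\mathbb R^n$ be log-concave with mean zero and identity covariance, and let $G\in\mathbb R^n$ be standard Gaussian. Every convex, positively homogeneous $\psi:\mathbb R^n\to[0,\infty)$ satisfies $\mathbb E\psi(G)\le K\log n\cdot\mathbb E\psi(Y)$ for an absolute constant $K$ (Bizeul and Klartag [1, Corollary 1.6]).

Fact (F4) is needed only in Section 4.

## 3 Hardness of Calibration

A polytope that is thin in some directions behaves like a lower-dimensional domain with a different norm and a non-uniform weight. We design our instances in this more flexible form.

**Definition 3.1 (Weighted Mechanism).** Let $P\subset\mathbb R^d$ be a convex body and $N$ a norm. Let $w$ be continuous on $P$ and positive in its interior, with $w^{1/M}$ concave. We call $M$ the *order* of $w$, and give constant weights order $0$. For $y\in P$, the output $V_y$ has density $w(x)e^{-N(x-y)/b}/C_y$ on $P$, where $C_y$ is the normalising constant.

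### 3.1 Preliminary Results

**Lemma 3.2.** *Let $y,y'\in P$.*

1. *The essential supremum of the log-density ratio of $V_y$ to $V_{y'}$ is*
$$\mathcal L(y,y')=N(y-y')/b+\log(C_{y'}/C_y).$$
2. *$N(V_y-y)/b$ is stochastically dominated by a $\mathrm{Gamma}(d+M,1)$ variable.*
3. *Suppose that $\log\phi$ is $\zeta$-Lipschitz on $P$ for $N$, where $\zeta b(d+M)=o(1)$. Replacing $w$ by $\phi w$ multiplies $C_y$ by $(1+o(1))\phi(y)$ and changes $V_y$ by $o(1)$ in total variation, uniformly in $y$.*

*Proof.* Part 1 is the triangle inequality, which becomes tight as $x\to y$.

For part 2, condition on the direction $\theta$ of $V_y-y$, with $N(\theta)=1$. The radius has density proportional to $r^{d+M-1}e^{-r/b}\cdot w(y+r\theta)/r^M$, where $w=0$ outside $P$. The last factor is non-increasing in $r$ by concavity.

Part 3 follows from part 2, since
$$\mathbb E\,|\phi(V_y)/\phi(y)-1|\le\mathbb E e^{\zeta N(V_y-y)}-1\le(1-\zeta b)^{-(d+M)}-1=o(1).\qquad\square$$

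**Corollary 3.3.** *Every $b\ge2/\epsilon$ is valid, and $b^*\ge c/n$. If $\delta=0$, then $b^*\ge1/\epsilon$.*

*Proof.* The first claim holds because $C_{q'}\le e^{\|q-q'\|/b}C_q$. Now take $q,q'\in D$ at distance $1$. By Lemma 3.2(2) and Markov's inequality, the set $\{x:\|x-q\|<1/2\}$ has probability at least $1-2nb$ under $W_q$ and at most $2nb$ under $W_{q'}$. With (1), this gives the second claim. The third follows from $\mathcal L(q,q')+\mathcal L(q',q)=2/b$. $\square$

Thus doubling is a $2$-approximation when $\delta=0$. The next lemma converts weighted mechanisms into ordinary ones.

**Lemma 3.4 (Lifting).** *Let $N(y)=\|Ay\|$ for a rational $m\times d$ matrix $A$ of rank $d$. Let $\Omega\subset\mathbb R^d\times\mathbb R^M$ be a full-dimensional rational polytope that projects onto $P$ and whose fibre over $y$ has volume proportional to $w(y)$. Put $n=m+M$ and $\gamma=n^{-2}$. In polynomial time one can construct a polytope $D\subset\mathbb R^n$ with the following properties for every $b>0$.*

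1. *If $V_y,V_{y'}$ are $(\epsilon',\delta')$-close whenever $N(y-y')\le1+\gamma$, then $W_q,W_{q'}$ are $(\epsilon'+4\gamma/b,\,e^{2\gamma/b}\delta')$-close whenever $\|q-q'\|\le1$.*
2. *If $b$ is valid for $D$, then $V_y,V_{y'}$ are $(\epsilon+4\gamma/b,\,e^{2\gamma/b}\delta)$-close whenever $N(y-y')\le1-\gamma$.*

*Proof.* Complete $A$ to an invertible matrix $[A\ A']$ using standard basis vectors, and set
$$D=\{(Ay+\tau A'z,\ \tau u):(y,u)\in\Omega,\ z\in[0,1]^{m-d}\}.$$
Inverting this linear map gives inequalities for $D$. Let $\pi:D\to P$ recover $y$. For a small enough rational $\tau>0$ of polynomial bit length, $\|x-x'\|$ and $N(\pi x-\pi x')$ differ by at most $\gamma$ on $D$.

Let $\widetilde W_q$ have density proportional to $e^{-N(\pi x-\pi q)/b}$ on $D$. The densities of $\widetilde W_q$ and $W_q$ agree within a factor $e^{2\gamma/b}$. Moreover, $\pi\widetilde W_q$ has the law of $V_{\pi q}$, and $\widetilde W_q$ is obtained from $V_{\pi q}$ by choosing a uniform point of the fibre. Both claims follow by post-processing. $\square$

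We next need bounded domains on which little noise suffices. For $\delta=0$ we use the norm $N_0(y)=\mathbb E|\langle\sigma,y\rangle|$ on $\mathbb R^k$, where $\sigma$ is uniform on $\{\pm1\}^k$.

**Lemma 3.5.** *For each $k\ge2$ there are a constant $L_0$ and a rational polytope $B$, with $\{|y|\le1\}\subset B\subset\{|y_1|\le1\}$, such that the following holds. If $L\ge L_0b$, the mechanism with domain $LB$, norm $N_0$ and constant weight satisfies*
$$|\log C_y-\log C_{y'}|\le\frac{4N_0(y-y')}{b\sqrt k}\qquad(y,y'\in LB).$$

For $\delta>0$ we need a nearly Euclidean norm that uses far fewer than $2^k$ coordinates.

**Lemma 3.6.** *For each $\theta>0$ there is an integer $k_0\ge2$ with the following property. Given a power $k$ of $k_0$, and writing $\Lambda=k^\theta$, one can construct in polynomial time a matrix $A\in\{\pm1\}^{m\times k}$ with $m\le\Lambda k$ and*
$$\Lambda^{-1}|y|\le N_1(y):=\|Ay\|/m\le|Ay|/\sqrt m\le\Lambda|y|.\tag{2}$$

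**Lemma 3.7.** *Let $L\ge8b\sqrt k$. The mechanism with domain $[-L,L]^k$, norm $N_1$ and weight $w_L(y)=\prod_i(L^2-y_i^2)^3$ satisfies*
$$\mathrm{TV}(V_y,V_{y'})\le\frac{\Lambda^3N_1(y-y')}{b\sqrt k}.$$

These three lemmas are proved in Sections A.1–A.3.

### 3.2 Main Results

**Theorem 3.8.** *Fix $\epsilon>0$, $\delta=0$ and $0<\eta<1/2$. It is NP-hard to distinguish polytopes with $b^*\le(1+\eta)/\epsilon$ from polytopes with $b^*\ge(2-\eta)/\epsilon$. Hence $b^*$ is NP-hard to approximate within any constant factor below $2$.*

*Proof outline (see Sections A.4 and A.5).* We reduce from Max-Cut, taking one copy of the domain in Lemma 3.5 for each vertex. We weight the product by $h^M$, where $M$ is large and the concave function $h$ reaches zero exactly when the graph has a large cut. If $h$ never reaches zero, the weight is almost constant on the scale of the noise, and the privacy loss is close to $1/b$. At a zero of $h$, the normalising constant changes at almost the largest possible rate, and the loss is close to $2/b$. $\square$

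**Theorem 3.9.** *Fix $\epsilon>0$, $0<\delta\le1/4$ and $0<\eta<1/2$. There is $c=c(\epsilon,\delta)>0$ such that it is NP-hard to distinguish polytopes in $\mathbb R^n$ with $b^*\le n^{-1/2+\eta}$ from those with $b^*\ge c$, for large $n$. As $\eta$ is arbitrary, $b^*$ is NP-hard to approximate within $n^{1/2-\eta}$.*

*Proof outline (see Sections A.4 and A.6).* We take two copies of the mechanism in Lemma 3.7 and encode the graph in the first. Without a large cut, that lemma supplies a valid scale of at most $n^{-1/2+\eta}$. With a large cut, there is a place where the domain confines all but one coordinate of the second copy. The remaining coordinate acts like a scalar Laplace mechanism, which needs a constant scale. $\square$

**Discussion:** On an interval, the worst pair of answers for $\delta=0$ lies at an endpoint [14]. On a polytope, the loss $\mathcal L(q,q')$ of a *given* pair can still be estimated efficiently by log-concave integration [18]. The difficulty lies in locating the worst pair.

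Both theorems also exclude randomised algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$. They are worst-case statements about specially constructed thin polytopes, so they leave room for better calibration on structured families.

## 4 Calculating $b$

For $\delta>0$, doubling can exceed $b^*$ by a large factor. We now match Theorem 3.9 using one statistic of the domain,
$$S(D)=\mathbb E\|X-X'\|,\qquad X,X'\text{ independent and uniform on }D.$$

Assume $n\ge2$. In the next two lemmas we change units so that $b=1$ and the sensitivity is some $\Delta>0$. The first lemma limits the spread of a private output. The second transfers that limit to the whole domain. Their proofs are in Sections A.7 and A.8.

**Lemma 4.1.** *Suppose that $\mathbb EW_0=0$, and that $W_0,W_q$ are $(\epsilon,\delta)$-close for all $q\in D$ with $\|q\|\le\Delta$. Let $R$ be the sum of the standard deviations of the coordinates of $W_0$. Then $\min(R,\Delta)\le K\sqrt n\log n$.*

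**Lemma 4.2.** *Let $r\ge1$. Suppose that $\mathrm{vol}\{x\in D:\|x\|\le r\}\ge C_0/2$, and that $C_q\le e^{-\|q\|/2}C_0$ for all $q\in D$ with $\|q\|\ge8r$. Then $S(D)\le re^{K\sqrt{\log n}}$.*

We state the resulting estimate in the original units.

**Theorem 4.3.** *Fix $\epsilon>0$ and $0<\delta\le1/4$. For every convex body $D\subset\mathbb R^n$ with $n\ge2$, each $b\ge K\min(1,S(D))$ is valid, and*
$$b^*\ge\frac{\min(1,S(D))}{\sqrt n\,e^{K\sqrt{\log n}}}.$$

*Proof.* Let $p$ be the density of $W_q$ with respect to the uniform law on $D$. The triangle inequality gives $1/p(x)\le\mathbb Ee^{\|x-X'\|/b}$. For $b\ge KS(D)$, (F3) and convexity then give
$$\mathrm{TV}(W_q,X)=\mathbb E(1-p(X))_+\le\mathbb Ee^{\|X-X'\|/b}-1\le KS(D)/b.$$
The scale is valid once this is at most $\delta/2$. Together with Corollary 3.3, this proves the first claim.

Now let $b$ be valid. Replace $D$ by $D/b$, so that the scale is $1$ and the sensitivity is $\Delta=1/b$. We must show that $\min(\Delta,S(D))\le\sqrt n\,e^{K\sqrt{\log n}}$.

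By Brouwer's theorem, the continuous map $q\mapsto\mathbb EW_q$ has a fixed point in $D$. Translate it to the origin, take $R$ from Lemma 4.1, and put $r=1+4e^\epsilon R$. If $\Delta<8r$, then $\Delta\le K(1+\min(R,\Delta))$, and Lemma 4.1 completes the proof.

Otherwise $\Delta\ge8r>R$, so that lemma gives $r\le K\sqrt n\log n$. Markov's inequality gives $\mathbb P(\|W_0\|>r)\le e^{-\epsilon}/4$, which implies the first hypothesis of Lemma 4.2.

For $q\in D$ with $\|q\|=8r$, privacy gives $\mathbb P(\|W_q\|>r)\le1/2$. Since $\|x-q\|\ge\|x\|+6r$ whenever $\|x\|\le r$, we obtain
$$C_q\le2e^{-6r}C_0\le e^{-\|q\|/2}C_0.$$
Concavity of $\log C_q$ along rays extends the bound $C_q\le e^{-\|q\|/2}C_0$ to all $q\in D$ with $\|q\|\ge8r$. Lemma 4.2 now gives the required bound on $S(D)$. $\square$

**Corollary 4.4.** *Fix $\epsilon>0$ and $0<\delta\le1/4$. Given a polytope $D\subset\mathbb R^n$ with $n\ge2$, a randomised polynomial-time algorithm returns, with probability at least $1-2^{-n}$, a valid scale of at most $\sqrt n\,e^{K\sqrt{\log n}}\,b^*$.*

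*Proof.* Nearly uniform points of $D$ can be drawn in polynomial time [18]. By (F3), $\mathbb E\|X-X'\|^2\le KS(D)^2$. A median of $O(n)$ sample means therefore gives an estimate $\widehat S$ within a factor $2$ of $S(D)$, with the stated probability. Return $\min(2/\epsilon,\,2K\widehat S)$, with $K$ from Theorem 4.3. $\square$

The calculation uses only the public domain, so it consumes no privacy budget.

## 5 Related Work

The doubling rule comes from the exponential mechanism [20], and it appears for bounded noise in [17]. The interval calculation of [14] is the starting point of this paper. In [8], the scale of a one-dimensional bounded Laplace mechanism was allowed to depend on the true answer. In [7], a sufficient condition and a bisection method were given for bounded Gaussian noise on boxes.

The closest multivariate work is [13], which studies private mechanisms conditioned on constraints, including linear equalities and inequalities. It shows that conditioning at most doubles the privacy loss, and recommends halving the budget when a sharper factor is hard to determine. Theorem 3.8 shows that, for Laplace noise on polytopes, this advice has the best possible constant approximation ratio unless $\mathrm P=\mathrm{NP}$.

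Privacy parameters are known to be hard to compute in other models. Optimal composition is #P-complete, although it can be approximated efficiently [21]. Approximating the privacy of an arbitrary randomised circuit is NP-hard and coNP-hard [11], and with loops the problem is PSPACE-hard [5]. These reductions place a hard computation inside the program. Here the mechanism is fixed, its sensitivity is known, and only a convex domain varies.

Several of our tools are borrowed. The hardness of maximising a norm over a polytope is classical [3], as is the representation of concave weights by fibre volumes. Lemma 3.6 combines Kashin-type sign matrices [16] with the tensoring argument of Indyk and Szarek [15]. Lemma 4.1 is a fingerprinting argument in the tradition of [2, 9], in the integration-by-parts form of [6]. Its new feature is a Gaussian prior kept inside an arbitrary convex domain, for which the comparison theorem of [1] is essential.

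## 6 Conclusion

Unless $\mathrm P=\mathrm{NP}$, the efficient calibration available on an interval does not extend to general polytopes. For fixed $\epsilon>0$, the approximation threshold is $2$ when $\delta=0$. When $0<\delta\le1/4$ is fixed, the threshold for randomised algorithms is $n^{1/2\pm o(1)}$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

We have not determined the threshold when $\delta$ decreases with $n$, or for particular families such as contingency tables with fixed margins. Projecting a single Laplace draw onto $D$ avoids calibration altogether, since it is post-processing [10], but it places mass on the boundary.

## Appendix

### A.1 Proof of Lemma 3.5

The second and fourth moments of $\langle\sigma,y\rangle$ give $|y|/\sqrt3\le N_0(y)\le|y|$. Also $|y_1|=|\mathbb E\sigma_1\langle\sigma,y\rangle|\le N_0(y)$.

Let $\xi$ have density proportional to $e^{-N_0}$ on $\mathbb R^k$, and put $J=\nabla N_0(\xi)$. Then $|J|\le1$, and the law of $J$ is invariant under signed permutations. Hence
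$$\mathbb E\langle J,v\rangle^2\le|v|^2/k\le3N_0(v)^2/k.\tag{3}$$

The vector $\xi$ is symmetric, and its direction has bounded density on the sphere. So there is $\alpha\in(0,1)$ such that $\mathbb P(\langle\xi,\theta\rangle\le-\alpha|\xi|)\ge1/3$ for all unit vectors $\theta$. Choose a rational polytope lying between the Euclidean balls of radii $1$ and $(1-\alpha^2)^{-1/2}$. Let $B$ be its intersection with $\{|y_1|\le1\}$.

Write a point of $B$ as $y=|y|\theta$, with $|\theta|=1$. We claim that $y+z\in B$ whenever $|z|\le\alpha/2$ and $\langle z,\theta\rangle\le-\alpha|z|$. This is immediate if $|y|\le1/2$. Otherwise, follow the ray from $y$ in direction $z$ to its closest point to the origin. That point is at distance at least $\alpha/2$ from $y$ and has norm at most $|y|\sqrt{1-\alpha^2}\le1$. The claim follows by convexity.

Choose $L_0$ with $\mathbb P(|\xi|>\alpha L_0/2)\le1/12$. Then $\mathbb P(y+b\xi\in LB)\ge1/4$ for all $y\in LB$ and $L\ge L_0b$. By (3) and Cauchy–Schwarz,
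$$b\,|\partial_v\log C_y|=\big|\mathbb E[\langle J,v\rangle\mid y+b\xi\in LB]\big|\le\sqrt{12/k}\,N_0(v).$$
Integrating from $y$ to $y'$ proves the lemma. $\square$

### A.2 Proof of Lemma 3.6

By [16], there is an absolute constant $K_0$ such that, for every large $k_0$, some sign matrix with $k_0$ columns and at most $K_0k_0$ rows satisfies (2) with $\Lambda=K_0$. Fix one with $k_0^\theta\ge K_0$, and take its tensor powers.

Row counts and operator norms multiply under tensoring, so only the lower bound needs checking. Suppose that $\|A_iy\|\ge c_i|y|$ for $i=1,2$. With entrywise norms on matrices, Minkowski's inequality gives
$$\|A_1YA_2^{\mathsf T}\|\ge c_2\sum_j|\mathrm{row}_j(A_1Y)|\ge c_2\Big(\sum_l\|\mathrm{col}_l(A_1Y)\|^2\Big)^{1/2}\ge c_1c_2|Y|.\qquad\square$$

### A.3 Proof of Lemma 3.7

Rescale so that $b=1$, and let $a_1,\dots,a_m$ be the rows of $A$. Replace $N_1$ by the smooth convex function
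$$\widetilde N(z)=\frac1m\sum_j\varphi(\langle a_j,z\rangle),\qquad\varphi(t)=\sqrt{t^2+\tau^2}.$$
Our bounds do not depend on $\tau$, and $\widetilde N\to N_1$ uniformly as $\tau\to0$.

Let $X$ be the output at $y$, and put
$$J=\nabla\widetilde N(X-y),\qquad g=-\nabla\log w_L(X),\qquad H=\mathbb E\nabla^2\widetilde N(X-y).$$
Let $\lambda$ be the largest eigenvalue of $H$. By (2), $|J|\le\Lambda$. The Hessian of $\log C_y$ is $\operatorname{Cov}J-H$, so (F1) gives $\operatorname{Cov}J\preceq H$.

To bound $\lambda$ we use integration by parts,
$$\mathbb E\,\partial_vf(X)=\mathbb E\,f(X)\langle J+g,v\rangle.\tag{4}$$
No boundary terms arise below, because $w_L$ vanishes to third order and each $f$ has at most simple poles on the boundary.

Fix $i$, and write $\alpha=(L-X_i)^{-1}$, $\beta=(L+X_i)^{-1}$ and $T_i=\mathbb E(\alpha^2+\beta^2)$. Then $g_i=3(\alpha-\beta)$ and $\alpha\beta=(\alpha+\beta)/(2L)$. Applying (4) to $\alpha$ and to $\beta$, with $v=e_i$, yields
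$$2T_i=6\,\mathbb E\alpha\beta+\mathbb E(\beta-\alpha)J_i\le\sqrt{T_i}\Big(3\sqrt2/L+\sqrt{\mathbb EJ_i^2}\Big).$$
Thus $T_i\le9/L^2+\mathbb EJ_i^2/2$, and
$$\sum_i\mathbb E\,\partial_ig_i=3\sum_iT_i\le27k/L^2+3\Lambda^2/2\le2\Lambda^2.$$

Each $a_j$ has entries $\pm1$, so (4) gives
$$\mathbb E\langle J+g,a_j\rangle^2=a_j^{\mathsf T}Ha_j+\sum_i\mathbb E\,\partial_ig_i\le k\lambda+2\Lambda^2.$$
Next apply (4) with $f(x)=\varphi'(\langle a_j,x-y\rangle)$ and $v=a_j$. As $|\varphi'|\le1$,
$$k\,\mathbb E\varphi''(\langle a_j,X-y\rangle)\le\sqrt{k\lambda+2\Lambda^2}.$$
Since $m^{-1}\sum_ja_ja_j^{\mathsf T}\preceq\Lambda^2I$, we get $k\lambda\le\Lambda^2\sqrt{k\lambda+2\Lambda^2}$. This forces $k\lambda\le2\Lambda^4$.

The derivative of the output density with respect to $y$, in direction $v$, therefore has $L^1$ norm
$$\mathbb E|\langle J-\mathbb EJ,v\rangle|\le\sqrt\lambda\,|v|\le\sqrt{2/k}\,\Lambda^3N_1(v).$$
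Integrate from $y$ to $y'$, divide by $2$, and let $\tau\to0$. $\square$

### A.4 Encoding Max-Cut

Take a graph with vertices $1,\dots,s$ and edge set $E$, and an integer $\kappa\ge1$. Deciding whether its maximum cut size $\kappa^*$ is at least $\kappa$ is NP-hard [12]. Adding isolated vertices makes $s$ as large as we wish, and asymptotic notation below refers to $s\to\infty$.

The convex function $F(t)=\frac12\sum_{ij\in E}|t_i-t_j|$ has maximum $\kappa^*$ on $[-1,1]^s$. It is $(s/2)$-Lipschitz for the $\ell_1$ norm.

- If $\kappa^*<\kappa$, then $\kappa-\frac12-F\ge\frac12$ on the cube.
- If $\kappa^*\ge\kappa$, let $t^*$ be the sign vector of a maximum cut, multiplied by $(\kappa-\frac12)/\kappa^*$. Then $F(t^*)=\kappa-\frac12$ and $s^{-2}\le|t_i^*|\le1-s^{-2}$. For $\max_i|z_i|\le s^{-2}$, each cut edge contributes a linear term to $F(t^*+z)-F(t^*)$, and each uncut edge contributes $|z_i-z_j|/2$. On this neighbourhood the difference therefore agrees with a convex, positively homogeneous function of $z$.

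To realise our weights, let $\ell_1,\dots,\ell_M$ be linear forms and put $h(y)=\kappa-\frac12-\sum_j|\ell_j(y)|$. The linear inequalities
$$u_j\ge\ell_j(y),\qquad u_j\ge-\ell_j(y),\qquad\sum_ju_j\le\kappa-\tfrac12\tag{5}$$
define a simplex of volume $h(y)^M/M!$ when $h(y)\ge0$, and the empty set otherwise.

### A.5 Proof of Theorem 3.8

Fix $k$ with $4/\sqrt k\le\eta/2$, and take $B$ from Lemma 3.5. Set $M=s^2$ and $L=s^5$. For $y=(y^1,\dots,y^s)\in(\mathbb R^k)^s$, define
$$N(y)=\sum_iN_0(y^i),\qquad h(y)=\kappa-\tfrac12-F(y^1_1/L,\dots,y^s_1/L).$$
Use the domain $P=\{y\in(LB)^s:h(y)\ge0\}$ and the weight $w=h^M$. This weight is realised by (5), with the edge forms padded by zero forms. The norm $N$ is the $\ell_1$ norm of a linear image with $2^ks$ coordinates. Since $k$ is constant, Lemma 3.4 constructs $D$ in polynomial time. Its diameter exceeds $1$ for large $s$.

**Case $\kappa^*<\kappa$.** Let $b=(1+\eta)/\epsilon$. Here $P=(LB)^s$ and $h\ge1/2$, so $\log w$ is Lipschitz for $N$ with constant $Ms/L=s^{-2}$.

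Without the weight, the normalising constant is a product over the blocks. Apply Lemma 3.5 to each block, and then apply Lemma 3.2(3) to this order-$0$ mechanism with $\phi=w$. For $N(y-y')\le1+\gamma$ we obtain
$$\mathcal L(y,y')\le\frac{1+\eta/2}{b}+o(1)=\frac{1+\eta/2}{1+\eta}\,\epsilon+o(1).$$
By Lemma 3.4(1), $b$ is valid for large $s$.

**Case $\kappa^*\ge\kappa$.** By Corollary 3.3, it suffices to exclude $1/\epsilon\le b\le(2-\eta)/\epsilon$. All estimates below are uniform over this range.

Let $y^*=(Lt_i^*e_1)_{i\le s}$ and $\rho=b(M+s^{3/2})$. If $N(z)\le\rho+1$, then $|z^i|\le\sqrt3(\rho+1)\le Ls^{-2}$ for every $i$. By Section A.4, such a $z$ satisfies $y^*+z\in(LB)^s$ and $h(y^*+z)=h_0(z)$, where $h_0$ is concave and positively homogeneous.

Let $v$ maximise $h_0$ subject to $N(v)=1$. The maximum is positive, as the direction $-y^*$ shows. Put $r=1-\gamma$ and $y'=y^*+rv\in P$. If $N(z)\le\rho$ and $h_0(z)\ge0$, then superadditivity gives
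$$h_0(z+rv)\ge h_0(z)+rh_0(v)\ge(1+r/\rho)h_0(z).$$
Integrating the $M$th power against $e^{-N(z)/b}$ shows that
$$C_{y'}\ge(1+r/\rho)^M\,\mathbb P\big(N(V_{y^*}-y^*)\le\rho\big)\,C_{y^*}.$$
A $\mathrm{Gamma}(M+ks,1)$ variable exceeds $M+s^{3/2}$ with probability $o(1)$, by Chebyshev's inequality. So the probability above is $1-o(1)$ by Lemma 3.2(2). Also $M\log(1+r/\rho)=1/b-o(1)$. Consequently
$$\mathcal L(y^*,y')\ge\frac2b-o(1)\ge\frac{2\epsilon}{2-\eta}-o(1).$$
By Lemma 3.4(2), $b$ is not valid for large $s$. $\square$

### A.6 Proof of Theorem 3.9

Choose $0<\theta\le1/10$ with $(1/2-3\theta)/(1+\theta)>1/2-\eta$. Apply Lemma 3.6 with $k$ the least power of $k_0$ that is at least $s^2$. Set $L=k^7$ and $L'=k^3$. On $[-L,L]^k\times[-L',L']^k$, define $N(y,z)=N_1(y)+N_1(z)$ and
$$h(y,z)=\kappa-\tfrac12-F(y_1/L,\dots,y_s/L)-\frac1{4kL'}\sum_{i=2}^k|z_i|.$$
By (2), the $F$ term is $(k/L)$-Lipschitz for $N_1$, and $h$ is $k^{-3}$-Lipschitz for $N$.

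Let $P$ be the part of the box where $h\ge0$. Use the weight $w_L(y)w_{L'}(z)h^M$, where $M=|E|+k-1\le2k$. The factor $h^M$ is realised by (5). Each factor $(L^2-y_i^2)^3$ is realised by three variables in $[0,L-y_i]$ and three in $[0,L+y_i]$, and likewise for $z$.

The weight has order $M+12k\le14k$. Lemma 3.4 gives a polytope $D$ of dimension $n$ with $k\le n\le16k^{1+\theta}$. Again its diameter exceeds $1$.

**Case $\kappa^*<\kappa$.** Let $b=4\Lambda^3/(\delta\sqrt k)=o(1)$. Now $h\ge1/4$ on the whole box, so $\log h^M$ is $8k^{-2}$-Lipschitz. By Lemma 3.2(3), omitting the factor $h^M$ changes each output by $o(1)$ in total variation.

The two blocks are then independent. By Lemma 3.7, inputs at $N$-distance at most $1+\gamma$ have outputs within total variation distance $\delta/4+o(1)$. Since $\gamma/b=o(1)$, Lemma 3.4(1) shows that $b$ is valid. Our choice of $\theta$ gives $b\le n^{-1/2+\eta}$ for large $s$.

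**Case $\kappa^*\ge\kappa$.** Fix $b_1\in(0,1]$ with $3e^{-1/(8b_1)}(1+e^\epsilon)\le1/2$. We show that no $b\le b_1$ is valid. By Corollary 3.3 we may assume that $b\ge c/n$, so that $\gamma/b=o(1)$ uniformly.

Put $y^*=(Lt^*,0,\dots,0)$. The inputs $(y^*,ae_1)$ with $a\in\{0,1/2\}$ belong to $P$ and are at $N$-distance $1/2$. Let $(Y,Z)$ be the output at either input. The constraint $h(Y,Z)\ge0$ forces
$$\sum_{i\ge2}|Z_i|\le4kL'\cdot\frac kL\,N_1(Y-y^*)=4k^{-2}N_1(Y-y^*).$$
By Lemma 3.2(2), the right side has mean at most $64/k$. Thus $\sum_{i\ge2}|Z_i|\le1/16$ with probability $1-o(1)$.

Condition on values of $Y,Z_2,\dots,Z_k$ in this event. Since $N_1(e_i)=1$ for every $i$, the quantity $N_1(Z-ae_1)$ is within $1/16$ of $|Z_1-a|$. The function $h$ does not depend on $Z_1$. The conditional probability that $|Z_1-a|\ge1/4$ is therefore at most
$$\frac{(L')^6\int_{|u|\ge1/4}e^{-(|u|-1/16)/b}\,du}{((L')^2-1)^3\int_{|u|\le1/2}e^{-(|u|+1/16)/b}\,du}\le3e^{-1/(8b)}.$$

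Write $\beta=3e^{-1/(8b_1)}$. The event $\{Z_1<1/4\}$ has probability at least $1-\beta-o(1)$ when $a=0$, and at most $\beta+o(1)$ when $a=1/2$. If $b$ were valid, Lemma 3.4(2) would give $1\le(1+e^\epsilon)\beta+\delta+o(1)\le3/4+o(1)$. This is false for large $s$, so $b^*\ge b_1$. $\square$

### A.7 Proof of Lemma 4.1

Call $q$ *admissible* if $q\in D$ and $\|q\|\le\Delta$. Let $\Sigma=\operatorname{Cov}W_0$, $\sigma_i^2=\Sigma_{ii}$ and $m(q)=\mathbb EW_q$. The function $m$ is locally Lipschitz.

*The mean moves little.* Fix an admissible $q$ and a non-zero linear functional. Let $U$ and $U'$ be its values at $W_0$ and $W_q$, with standard deviations $\sigma$ and $\sigma'$. Both are log-concave by (F1).

Put $a=2e^{\epsilon/2}$. Chebyshev's inequality and privacy give $\mathbb P(|U'|<a\sigma)\ge1/2$, so $\sigma'\le4a\sigma$ by (F2). Also $\mathbb P(|U'-\mathbb EU'|<2\sigma')\ge3/4$. These two events intersect, so $|\mathbb EU'|\le9a\sigma$. As the functional was arbitrary,
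$$|\Sigma^{-1/2}m(q)|\le K.\tag{6}$$

*The mean responds to each coordinate.* Let $U',U''$ now be independent copies of the $i$th coordinate of $W_q$. Differentiating the density gives
$$\partial_im_i(q)=\operatorname{Cov}\big(U',\operatorname{sign}(U'-q_i)\big)=2\,\mathbb E\big[(U'-U'')\mathbf 1_{U'>q_i>U''}\big]\ge0.$$
By (F2), the $i$th coordinate of $W_0$ exceeds $\sigma_i/20$ with probability at least $1/e-1/20>3/10$. Since $\delta\le1/4$, privacy gives $\mathbb P(U'>\sigma_i/20)\ge e^{-\epsilon}/20$. The same bound holds for $\mathbb P(U'<-\sigma_i/20)$. Hence
$$\partial_im_i(q)\ge c\sigma_i\qquad\text{if $q$ is admissible and }|q_i|\le\sigma_i/20.\tag{7}$$

*Averaging over $q$.* The origin is the mean of $W_0$, so it is interior to $D$. Let $\psi$ be the Minkowski functional of the convex body $\{g:\Sigma^{1/2}g\text{ is admissible}\}$. Then $\psi(\Sigma^{-1/2}W_0)\le1+\|W_0\|/\Delta$, and $\mathbb E\|W_0\|\le R$. By (F4),
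$$\mathbb E\psi(G)\le\Psi:=K\log n\,(1+R/\Delta),$$
where we may assume that $\Psi\ge1$.

The function $\psi$ is a supremum of linear forms $\langle u,\cdot\rangle$. Each satisfies $|u|/\sqrt{2\pi}=\mathbb E\langle u,G\rangle_+\le\Psi$, so $\psi$ is $\sqrt{2\pi}\,\Psi$-Lipschitz.

Put $t=1/(100\Psi)$ and $\chi=(1-t\psi)_+$. The cutoff $\chi$ is compactly supported and $1$-Lipschitz, with $0\le\chi\le1$ and $\mathbb E\chi(G)\ge0.99$. The point $q=t\Sigma^{1/2}G$ is admissible whenever $\chi(G)>0$. For each $i$, Chebyshev's inequality gives $\mathbb P(|q_i|>\sigma_i/20)\le400t^2\le0.04$.

The field $\Phi(g)=\Sigma^{-1/2}m(t\Sigma^{1/2}g)$ has divergence $t\sum_i\partial_im_i$. Using (7), Gaussian integration by parts and (6), in that order,
$$ctR\le\mathbb E[\chi(G)\operatorname{div}\Phi(G)]=\mathbb E\langle\chi(G)G-\nabla\chi(G),\Phi(G)\rangle\le K\sqrt n.$$
The lemma follows because $R/(1+R/\Delta)\ge\min(R,\Delta)/2$. $\square$

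### A.8 Proof of Lemma 4.2

Write $D(q,t)=\{x\in D:\|x-q\|\le t\}$, and note that
$$\operatorname{vol}D(q,t)\le e^tC_q,\qquad C_0\le\operatorname{vol}D.\tag{8}$$
Let $\mu$ be the uniform law on $D$ and $\rho=\int\|x\|\,d\mu$, so that $S(D)\le2\rho$. By (F3) and the Paley–Zygmund and Markov inequalities, there is an absolute constant $a\in(0,1)$ for which
$$A=\{q\in D:\rho/2\le\|q\|\le\rho/a\}$$
has $\mu(A)\ge a$.

Let $T=\lceil K_1\sqrt{\log n}\rceil$, with $K_1$ a large absolute constant. It suffices to prove that $\rho<64\cdot8^Tr$. Suppose otherwise.

*Choosing a radius.* Put $r_j=4^{-j}\rho/8$, and for $q\in A$ put $g_j(q)=-\log\mu(D(q,r_j))$. The decay hypothesis and (8) give
$$g_j(q)\ge g_0(q)\ge\rho/4-\rho/8=\rho/8\ge1.\tag{9}$$
Contracting $A$ towards $q$ by the factor $a4^{-j}/16$ maps it into $D(q,r_j)$. Hence $g_j(q)\le Kn(j+1)$, with $K$ absolute.

For large $K_1$ we have $2^{T^2}>Kn(T+1)$. So each $q\in A$ has an index $j<T$ with $g_{j+1}(q)\le2^Tg_j(q)$. One index $j$ serves a set $A'\subset A$ with $\mu(A')\ge a/T$.

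Choose a maximal family of points $q_i\in A'$ with pairwise distances greater than $r_j$. The sets $D(q_i,r_j)$ cover $A'$, so
$$\sum_ie^{-g_j(q_i)}\ge a/T.\tag{10}$$

*Moving mass towards the origin.* Let $\lambda=2^{-T-1}$, and form the Minkowski combinations
$$E_i=(1-\lambda)D(0,r)+\lambda D(q_i,r_{j+1}).$$
Our assumption on $\rho$ gives $\lambda r_j\ge4r$, and so $E_i\subset D(\lambda q_i,\lambda r_j/2)$. The sets $E_i$ are therefore disjoint. For large $K_1$ they all lie in $D(0,2\lambda\rho/a)\subset D(0,\rho/32)$.

Write $v=\operatorname{vol}D(0,r)$, so that $C_0/2\le v\le\operatorname{vol}D$. The Brunn–Minkowski inequality, the choice of $j$ and (9) give
$$\operatorname{vol}E_i\ge v^{1-\lambda}\big(e^{-g_{j+1}(q_i)}\operatorname{vol}D\big)^\lambda\ge ve^{-g_j(q_i)/2}\ge\tfrac12C_0\,e^{\rho/16}e^{-g_j(q_i)}.$$
Summing over $i$ and using (10) and (8), we find
$$\frac a{2T}\,C_0e^{\rho/16}\le\operatorname{vol}D(0,\rho/32)\le C_0e^{\rho/32}.$$
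Thus $\rho\le32\log(2T/a)$. This contradicts $\rho\ge64\cdot8^T$ when $K_1$ is large. $\square$
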